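# Sharp and Tractable Estimation under Shift-Invariance in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on a box of $N$ points in $\mathbb Z^d$ lies in an unknown shift-invariant subspace of dimension $s$ and is observed in complex Gaussian noise of variance $\sigma^2$. For $d=1$, Ostrovskii constructed a tractable estimator whose squared error, with probability $1-\delta$, is
$$O\big(\sigma^2(s\log(eN)+\log\delta^{-1})\log^2(es)\log(eN/s)\big).$$
We determine the minimax squared error on the whole box for every fixed $d$. It has order $\sigma^2(s\log(eN/s)+\log\delta^{-1})$, and it is asymptotic to $\sigma^2s\log(N/s)$ as $N/s\to\infty$. The leading constant is thus $1$ in all dimensions, although the best constant valid for all $s$ and $N$ is exponential in $d$. The sharp bound is attained in polynomial time. The optimal order is attained in time $N^{1+\varepsilon}$, up to a factor polylogarithmic in the signal-to-noise ratio. The main tool is a family of weighted Hankel matrices that is nearly isometric on average, boundary included.

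## 1 Introduction

We study the multivariate form of a question of Nemirovski [1]:

> *How accurately, and how fast, can one denoise a solution of an unknown system of linear difference equations on $\mathbb Z^d$?*

A *box* is a product of $d$ integer intervals. Fix a box $D$ with $N$ points, and let $1\le s\le N$. Let $\mathscr X_s\subset\mathbb C^D$ consist of the restrictions to $D$ of all functions on $\mathbb Z^d$ whose translates span a space of dimension at most $s$. For $d=1$, these are the solutions of linear recurrences of order at most $s$. For every $d$, the class contains all sums of $s$ exponentials $w_1^{t_1}\cdots w_d^{t_d}$, with no condition on damping or separation.

We observe
$$y_t=x_t+\sigma\xi_t,\qquad t\in D,$$
where the $\xi_t$ are independent circular complex Gaussians with $\mathbb E|\xi_t|^2=1$. Both $s$ and $\sigma$ are known. The minimax risk $\mathsf{Risk}^\star_\delta(\mathscr X_s)$ is the infimum of those $r$ for which some estimator $\hat x\in\mathbb C^D$ satisfies
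$$\mathrm{Prob}\big(N^{-1}\|\hat x-x\|_2^2>r\big)\le\delta\qquad\text{for all }x\in\mathscr X_s .$$

**Baseline: sparse and separated spectra.** Signals with at most $s$ nonzero discrete Fourier coefficients belong to $\mathscr X_s$. Their minimax squared error is asymptotic to $\sigma^2s\log(N/s)$, cf. [5]. For $d=1$ and well-separated undamped frequencies off the grid, atomic norm denoising achieves $O(\sigma^2s\log N)$ [6].

**Going beyond separation: adaptive filters.** Juditsky and Nemirovski fitted a convolution filter to data on $\mathbb Z^d$. For exponential polynomials, they obtained bounds at interior points with factors exponential in the number of frequencies along each axis [3, Thm. 4 and Prop. 10]. For $d=1$, the dependence on $s$ was reduced to quadratic in [4]. The closest result to ours is the main theorem of Ostrovskii [2], also for $d=1$: a tractable estimator achieves
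$$\mathsf{Risk}^\star_\delta(\mathscr X_s)\lesssim\frac{\sigma^2}{N}\big(s\log(eN)+\log\delta^{-1}\big)\log^2(es)\log(eN/s).\tag{1}$$

**Towards our results.** The last factor in (1) is due to the boundary. The interval is cut into pieces that shrink geometrically towards its ends, and each piece pays for all $s$ degrees of freedom. On a cube there would be about $\log^dN$ pieces.

We keep the geometric scales of [2], but make the pieces the diagonal blocks of a single matrix of rank at most $s$. The rank is then paid for only once. The off-diagonal blocks would amplify the noise, so we fill them with the current estimate instead of the data. They carry little weight on average, and the resulting iteration is a contraction.

### 1.1 Our results and organization of the paper

**Theorem 1.1.** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(d,\varepsilon)$ with the following property. For every box $D$ and $1\le s\le N$, there is an estimator, computable in $CN^3\log(eN)$ operations, such that for all $x\in\mathbb C^D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
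$$\|\hat x-x\|_2\le(1+\varepsilon)\Big(\operatorname{dist}(x,\mathscr X_s)+\sigma\sqrt{s\log(N/s)}+\sigma\sqrt{\log\delta^{-1}}\Big)+C\sigma\sqrt s .$$

Even for $d=1$, this removes all superfluous logarithms from (1). Together with lower bounds, the same method determines the minimax risk in every dimension.

**Theorem 1.2.**

*(i) There are absolute constants $c,C>0$ such that for all $d,D,s$ and $\delta\le1/2$,*
$$c\le\frac{N\,\mathsf{Risk}^\star_\delta(\mathscr X_s)}{\sigma^2\big(s\log(eN/s)+\log\delta^{-1}\big)}\le C^d .$$

*(ii) For fixed $d$ and $\delta\in(0,1)$, as $N/s\to\infty$,*
$$\mathsf{Risk}^\star_\delta(\mathscr X_s)=(1+o(1))\,\sigma^2\frac sN\log\frac Ns .$$

*(iii) Exponential growth in $d$ cannot be avoided in (i):*
$$\sup_{D,s}\frac{N\,\mathsf{Risk}^\star_{1/2}(\mathscr X_s)}{\sigma^2s\log(eN/s)}\ge\frac{2^{d-1}}{d\log(ed)} .$$

Thus $\mathscr X_s$ is asymptotically exactly as hard as the class of $s$-sparse vectors, yet it can be exponentially harder at a finite ratio $N/s$. If we give up the sharp constant, the running time becomes almost linear, whatever the value of $s$.

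**Theorem 1.3.** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(d,\varepsilon)$ with the following property. Given $\Gamma\ge2$, there is an estimator, computable in $CN^{1+\varepsilon}\log^{4d}\Gamma$ operations, such that whenever $\|x\|_2\le\Gamma\sigma$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat x-x\|_2^2\le C\Big(\operatorname{dist}^2(x,\mathscr X_s)+\sigma^2s\log(eN/s)+\sigma^2\log\delta^{-1}\Big).\tag{2}$$

The constants $C(d,\varepsilon)$ produced by our proofs are very large, and we make no claim about practical sample sizes.

**Related techniques.** Alternating between low-rank and Hankel matrices is due to Cadzow [7]; weighted variants are surveyed in [8]. Filling in entries with the current estimate before thresholding is the idea of Soft-Impute [9]. Our treatment of singular value thresholding follows a standard route, cf. [10]. The filter bank behind Theorem 1.3 is a tight frame of the kind introduced in [12]. The example behind Theorem 1.2(iii) adapts an observation of Bernardi and Ranestad on cactus rank [13].

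**Paper organization.** Section 2 constructs the Hankel embeddings. Section 3 presents the estimator and the statistical guarantees, which are proved in Section 4. The spectral bound for the noise is proved in Appendix A.

### 1.2 Notation

Intervals of indices are integer intervals, and $\operatorname{dist}$ is the Euclidean distance. The singular values of a matrix $M$ are $\varsigma_i(M)$. A noise vector is *admissible* if it is the image of a standard complex Gaussian vector under a linear map of norm at most $1$. As is customary, a singular value decomposition of a matrix with sides at most $m$ counts as $O(m^3)$ operations.

Our upper bounds use only one property of a signal $x\in\mathscr X_s$:
$$\operatorname{rank}\,(x_{j+k})_{j\in R,\,k\in S}\le s\qquad\text{whenever }R+S\subset D.\tag{3}$$
It holds because the columns of this matrix are restrictions of translates of $x$.

## 2 Hankel embeddings with near-optimal distortion

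Fix an integer $q\ge2$ and put
$$K=8^{q^2},\qquad\kappa=(16K)^d,\qquad\omega=\Big(\frac{1+21/q}{1-q^{-2}}\Big)^{d/2},\qquad\rho=\sqrt{1-\omega^{-2}} .$$
As $q\to\infty$, we have $\omega\to1$ and $\rho\to0$.

**Definition 2.1.** A *layout* on $D$ is a finite family of triples $(R_a,S_a,\ell_a)$. The $R_a$ are pairwise disjoint boxes, so are the $S_a$, the *levels* $\ell_a$ are nonnegative integers, and $R_a+S_b\subset D$ for all $a,b$. The layout assigns to $u\in\mathbb C^D$ the matrix whose block $(a,b)$ is
$$\sqrt{q^{\ell_a-\ell_b}/|R_a|}\;\,(u_{j+k})_{j\in R_a,\,k\in S_b}.$$

This matrix has at most $|D|$ rows and columns. It is obtained from a matrix as in (3) by rescaling rows and columns, so its rank is at most $s$ for $u\in\mathscr X_s$.

We use layouts indexed by $\nu\in\{1,\dots,q^2\}^d$. Let $H_\nu u$ be the matrix of the $\nu$th layout, $G_\nu u$ its block-diagonal part, and $O_\nu u=H_\nu u-G_\nu u$. Write $Hu=(H_\nu u)_\nu$, and similarly $Gu$ and $Ou$. Families of matrices carry the Euclidean norm
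$$\|A\|^2=q^{-2d}\sum_\nu\|A_\nu\|_F^2 .$$

**Proposition 2.1.** *Every box $D$ admits explicit layouts with $|R_a+S_a|\le\kappa|R_a|$ and $q^{\ell_a}\le q^d|D|$, such that for all $u\in\mathbb C^D$,*
$$\|Gu\|\le\|u\|_2,\qquad\omega^{-1}\|u\|_2\le\|Hu\|\le\omega\|u\|_2,\qquad\|Ou\|\le\rho\|Hu\| .\tag{4}$$

The bounded aspect ratio of the diagonal blocks controls the noise. Fix $\alpha\in(0,1]$ and put
$$\beta=(1+\alpha)^{d+2},\qquad\lambda_0^2=\kappa(4/\alpha)^{d+2}.$$

**Proposition 2.2.** *For admissible $\xi\in\mathbb C^D$, every $\nu$ and every $\lambda\ge0$,*
$$\mathbb E\sum_i\big(\varsigma_i(G_\nu\xi)-\lambda\big)_+^2\le\beta|D|\,e^{(\lambda_0^2-\lambda^2)/\beta}.$$

The aspect ratio $\kappa$ enters only through $\lambda_0$, while $\beta$ can be made arbitrarily close to $1$. This is the source of the sharp constant.

### 2.1 Proof of Proposition 2.1: construction of the layouts

For a layout, let
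$$w_{ab}(t)=q^{\ell_a-\ell_b}\,\frac{\#\{(j,k)\in R_a\times S_b:\ j+k=t\}}{|R_a|}\le q^{\ell_a-\ell_b}\min\Big\{1,\frac{|S_b|}{|R_a|}\Big\}.\tag{5}$$
Put $g_\nu=\sum_aw_{aa}$ and $o_\nu=\sum_{a\ne b}w_{ab}$. Then $\|G_\nu u\|_F^2=\sum_tg_\nu(t)|u_t|^2$ and $\|O_\nu u\|_F^2=\sum_to_\nu(t)|u_t|^2$.

**1°. The layouts for $d=1$.** Let $D=[0,n)$ and $m_i=8^\nu K^{i-1}$ for $i\ge1$. Let $J$ be the number of indices $i$ with $16m_i\le n$.

If $J=0$, take the single triple $(\{0\},D,0)$. Then $g_\nu=1$, $o_\nu=0$ and $n<16K$.

Otherwise put $m=m_J$. The *left* triples have levels $0,\dots,J-1$ and are given by
$$R_0=\{0\},\quad S_0=[0,m_1);\qquad R_i=[2m_i,3m_i),\quad S_i=[4m_i,m_{i+1})\quad(1\le i<J).$$
The *central* triple has level $J$, with $R_J=[2m,3m)$ and $S_J=[4m,n-9m]$. The *right* triples are the images of the left ones, with the same levels, under
$$j\mapsto5m-1-j,\qquad k\mapsto n-5m-k .$$
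This reflection fixes the central triple and sends $t=j+k$ to $n-1-t$.

The row intervals are disjoint and lie in $[0,5m)$. The column intervals are disjoint and lie in $[0,n-5m]$. Hence we have a layout. Since $m_1\le K$ and $n<16Km$, it satisfies $|R_a+S_a|\le16K|R_a|$. Also $q^J\le qK^{J-1}\le qn$.

Define the exceptional set
$$E_\nu=\big\{t\in D:\ \min(t,n-1-t)\in[m_i,8m_i)\text{ for some }1\le i\le J\big\}.$$
The numbers $m_i$ are distinct powers of $8$ for distinct pairs $(\nu,i)$. Therefore each $t$ belongs to at most one of the sets $E_\nu$.

**2°. Diagonal blocks.** For the left and central triples, the sets $R_a+S_a$ lie in $[0,m_1)$, in $[6m_i,2m_{i+1})$ for $1\le i<J$, and in $[6m,n-6m)$. These sets and the reflections of the left ones are disjoint, so $g_\nu\le1$.

Moreover, $w_{aa}(t)=1$ whenever $t-R_a\subset S_a$. This holds on $[0,m_1)$, on $[7m_i,m_{i+1})$, and on $[7m,n-7m)$, respectively. Thus
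$$1-\mathbf 1_{E_\nu}\le g_\nu\le1.\tag{6}$$

**3°. Off-diagonal blocks.** Fix $t$. For each difference of levels, we count the pairs $(a,b)$ with $t\in R_a+S_b$. Pairs with $b$ on the right are reflections of pairs with $b$ on the left.

*Case $\ell_b=i$ and $\ell_a=i-h$, with $h\ge1$.* Let $b$ be left. Then $R_a+S_b$ lies in $[4m_i,2m_{i+1})$ if $a$ is left, and in $5m-1+[3m_i,m_{i+1})$ if $a$ is right. Within either family, the sets are disjoint as $i$ varies. Adding the reflections and the two pairs with $b$ central, we get at most six pairs for each $h$. By (5), the total contribution is at most $6\sum_{h\ge1}q^{-h}\le12/q$.

*Case $\ell_a=\ell_b=i$ and $a\ne b$.* Let $b$ be left, so that $a$ is right. Then $R_a+S_b$ lies in $5m-1+[m_i,m_{i+1})$, where we set $m_0=0$. These sets are disjoint and contained in $E_\nu$. The total contribution is at most $2\cdot\mathbf 1_{E_\nu}$.

*Case $\ell_a=i$ and $\ell_b=i-h$, with $h\ge1$.* Let $b$ be left. Then $S_b\subset[0,m_{i-h+1})$, so (5) gives $w_{ab}\le q^hK^{1-h}$. The set $R_a+S_b$ lies in $[2m_i,4m_i)$ if $a$ is left or central. It lies in $5m-1-[m_i,3m_i)\subset[4m,5m)$ if $a$ is right. Within either family, the sets are disjoint and contained in $E_\nu$. The total contribution is at most
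$$4\sum_{h\ge1}q^hK^{1-h}\,\mathbf 1_{E_\nu}\le8q\,\mathbf 1_{E_\nu}.$$

Altogether,
$$o_\nu\le12/q+9q\,\mathbf 1_{E_\nu}.\tag{7}$$
Averaging (6) and (7) over the $q^2$ values of $\nu$ gives $1-q^{-2}\le\bar g\le1$ and $\bar o\le21/q$.

**4°. Any dimension.** Take Cartesian products of the one-dimensional layouts, and add the levels. The weights $w_{ab}$ multiply over the coordinates, and so do their averages over $\nu$. Hence $G^*G$ and $H^*H$ are diagonal, with entries $\prod_i\bar g_i(t_i)$ and $\prod_i(\bar g_i+\bar o_i)(t_i)$. It follows that
$$(1-q^{-2})^dI\preceq G^*G\preceq I,\qquad G^*G\preceq H^*H\preceq(1+21/q)^dI .$$
Since $O^*O=H^*H-G^*G$, this proves (4). The bounds on $|R_a+S_a|/|R_a|$ and $q^{\ell_a}$ multiply as well. ∎

## 3 Statistical guarantees

**Roadmap.** Section 3.1 gives an oracle inequality from which all our upper bounds follow. Section 3.2 gives a fast estimator on the core of a box, and Section 3.3 gives lower bounds. By rescaling, we assume from now on that $\sigma=1$.

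### 3.1 Full-domain estimation

For later use we allow several *channels*: a signal is a tuple $x=(x^p)_p$ of elements of $\mathbb C^D$. We let $H_\nu x$ be the direct sum of the matrices $H_\nu x^p$, and similarly for $G_\nu$ and $O_\nu$. The inequalities (4) remain valid. In this subsection and in Section 4.1, $N$ may be any upper bound on both $s$ and the total number of entries of $x$. Define
$$\mathsf e_s(x)=\min\big\{\|Hx-A\|:\ \operatorname{rank}A_\nu\le s\text{ for all }\nu\big\}.$$

Let $\eta$ replace each singular value $\varsigma$ of each matrix in a family by $(\varsigma-\lambda)_+$, where
$$\lambda^2=\beta\log(N/s)+\lambda_0^2 .$$
Let $T$ be the least integer with $\omega\rho^T\le\alpha/\sqrt N$. The estimator is $\hat x=u^T$, where
$$u^0=y,\qquad u^{k+1}=(H^*H)^{-1}H^*\,\eta(Gy+Ou^k).\tag{8}$$
The iteration acts on each channel separately, and $H^*H$ is diagonal. For fixed $d,q,\alpha$, the total cost is therefore $O(N|D|^2\log(eN))$.

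**Theorem 3.1.** *Let $y=x+\xi$, where $x$ is arbitrary and $\xi$ is admissible. With probability at least $1-\delta$,*
$$\|\hat x-x\|_2\le\frac{\omega}{1-\rho}\Big(\mathsf e_s(x)+(\lambda+3\sqrt\kappa)\sqrt s+(1+\alpha)\sqrt{\log\delta^{-1}}\Big).$$

### 3.2 Fast estimation on the core of a box

Return to a single signal on $D$, with $\|x\|_2\le\Gamma$. Put $\Lambda=\lceil C_1\log^2(\Gamma N)\rceil$, where $C_1=C_1(d)$ is sufficiently large.

Let $B\subset D$ be a box with sides $b_i$, and let $h_1,\dots,h_d\ge1$ be powers of two. Put $r_i=\Lambda h_i$ if $h_i>1$, and $r_i=0$ if $h_i=1$. Assume that $b_i>6r_i$. The *core* $B^\circ$ is obtained by removing $3r_i$ points from both ends of the $i$th side of $B$, for each $i$.

**Proposition 3.1.** *The restriction of $x$ to $B^\circ$ can be estimated with the error bound (2), where $C=C(d)$, in $O_d\big(N\log(eN)\prod_i(b_i/h_i)^2\big)$ operations.*

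The proof splits the signal into narrow frequency bands, each of which gives a small problem. Disjoint bands share a single rank budget $s$.

### 3.3 Lower bounds

The following bounds are classical in nature, cf. [5].

**Proposition 3.2.**

*(a) For fixed $\delta\in(0,1)$, we have $N\,\mathsf{Risk}^\star_\delta(\mathscr X_s)\ge(1-o(1))\,s\log(N/s)$ as $N/s\to\infty$, uniformly in $d$ and $D$.*

*(b) If $\mathscr X_s$ contains a linear space of dimension $p\ge1$, and $\delta\le1/2$, then $N\,\mathsf{Risk}^\star_\delta(\mathscr X_s)\ge\max\{p-1/3,\ \log\delta^{-1}\}$.*

## 4 Proofs of statistical results

### 4.1 Proof of Theorem 3.1

The map $\psi=\mathrm{id}-\eta$ is the Euclidean projection onto the convex set of families whose members have operator norm at most $\lambda$. Hence both $\psi$ and $\eta$ are $1$-Lipschitz.

**1°. Contraction.** Fix a deterministic $A$ attaining $\mathsf e_s(x)$, and let $Y=\|\eta(A+G\xi)-A\|$. Then
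$$\|\eta(Hx+G\xi)-Hx\|=\|G\xi-\psi(Hx+G\xi)\|\le\|G\xi-\psi(A+G\xi)\|+\mathsf e_s(x)=Y+\mathsf e_s(x).$$
Next, $Gy+Ou^k=Hx+G\xi+O(u^k-x)$, and $H(H^*H)^{-1}H^*$ is an orthogonal projector that fixes $Hx$. By (4),
$$\|H(u^{k+1}-x)\|\le Y+\mathsf e_s(x)+\rho\|H(u^k-x)\| .$$
Since $\|H(u^0-x)\|\le\omega\|\xi\|_2$, the choice of $T$ yields
$$\|\hat x-x\|_2\le\frac{\omega}{1-\rho}\Big(\mathsf e_s(x)+Y+\frac{\alpha\|\xi\|_2}{\sqrt N}\Big).\tag{9}$$

**2°. The mean of $Y$.** Fix $\nu$ and let $M=G_\nu\xi$. Let $P$ and $P'$ be the orthogonal projectors onto the ranges of $A_\nu$ and $A_\nu^*$, and put $M_0=(I-P)M(I-P')$. The matrices $A_\nu$ and $M_0$ have orthogonal row spaces and orthogonal column spaces, so $\eta(A_\nu+M_0)=\eta(A_\nu)+\eta(M_0)$. Consequently,
$$\|\eta(A_\nu+M)-A_\nu\|_F\le\|\psi(A_\nu)\|_F+\|\eta(M_0)\|_F+\|M-M_0\|_F .$$

The first term is at most $\lambda\sqrt s$.

For the second term, $\varsigma_i(M_0)\le\varsigma_i(M)$. Summing Proposition 2.2 over the channels gives
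$$\mathbb E\|\eta(M_0)\|_F^2\le\beta Ne^{(\lambda_0^2-\lambda^2)/\beta}=\beta s .$$

For the third term, suppose first that the noise is white. Then $\mathbb EM^*M=I$, and $\mathbb EMM^*$ is diagonal with entries $|S_a|/|R_a|\le\kappa$. Thus
$$\mathbb E\|M-M_0\|_F^2\le\mathbb E\|PM\|_F^2+\mathbb E\|MP'\|_F^2\le(\kappa+1)s .$$
The left side is the mean of a nonnegative quadratic form in $\xi$, so the bound also holds for admissible noise.

By Minkowski's inequality and averaging over $\nu$,
$$\mathbb EY\le(\mathbb EY^2)^{1/2}\le\big(\lambda+\sqrt\beta+\sqrt{\kappa+1}\big)\sqrt s .$$

**3°. Deviations.** Since $\beta\le\kappa$ and $\sqrt{\kappa+1}+1\le2\sqrt\kappa$, the variable $Y+\alpha\|\xi\|_2/\sqrt N$ has mean at most $(\lambda+3\sqrt\kappa)\sqrt s$. By (4), it is a $(1+\alpha)$-Lipschitz function of a standard complex Gaussian vector, whose real coordinates have variance $1/2$. By Gaussian concentration, it exceeds its mean by more than $(1+\alpha)\sqrt{\log\delta^{-1}}$ with probability at most $\delta$. Substituting this into (9) completes the proof. ∎

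### 4.2 Proof of Theorem 1.1

Use a single channel. By (3) and (4), $\mathsf e_s(x)\le\omega\operatorname{dist}(x,\mathscr X_s)$. Also $\lambda\le\sqrt{\beta\log(N/s)}+\lambda_0$. Choose $q$ large and $\alpha$ small, depending only on $d$ and $\varepsilon$, so that $\omega^2\beta/(1-\rho)\le1+\varepsilon$. Theorem 3.1 then gives the claim, with remainder $2(\lambda_0+3\sqrt\kappa)\sqrt s$. ∎

### 4.3 Proof of Proposition 3.1

Constants in this proof depend only on $d$. Translate so that $B=\prod_i[0,b_i)$.

**1°. A filter bank.** Let $\chi_0(\theta)=\exp(-1/(\pi^2-\theta^2))\mathbf 1_{|\theta|<\pi}$, and put
$$\chi(\theta)=\chi_0(\theta)\Big(\sum_{p\in\mathbb Z}\chi_0^4(\theta-\pi p)\Big)^{-1/4}.$$
This is a compactly supported function of Gevrey class $2$. Its inverse Fourier transform $\check\chi(t)=\frac1{2\pi}\int\chi(\theta)e^{i\theta t}d\theta$ therefore satisfies $|\check\chi(t)|\le Ce^{-c\sqrt{|t|}}$.

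For $h\ge2$, define filters on $\mathbb Z$ by
$$\phi^p_t=h^{-1}\check\chi(t/h)\,e^{i\pi pt/h},\qquad0\le p<2h .$$
The transfer function of $\phi^p$ is the $2\pi$-periodization of $\chi(h\theta-\pi p)$. It vanishes outside an open arc of length $2\pi/h$, and the fourth powers of these functions sum to $1$. For $h=1$, use instead a single filter, the unit pulse.

Take tensor products of these filters for $h_1,\dots,h_d$. Split the channels $p=(p_1,\dots,p_d)$ into at most $2^d$ classes according to the parities of their coordinates. Then
$$\phi^p*\phi^{p'}=0\quad\text{for distinct }p,p'\text{ in the same class},\tag{10}$$
$$\|\phi^p\|_1\le C,\qquad\sum_{u:\ |u_i|>r_i/2\text{ for some }i}|\phi^p_u|\le Ce^{-c\sqrt\Lambda}.\tag{11}$$

Let $P_i\in[b_i,2b_i)$ be a power of two, so that $h_i$ divides $P_i$. Given a signal $v$ on $B$, pad it with zeros and extend it to a function $\tilde v$ with periods $P_i$. Writing $ht=(h_it_i)_i$, set
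$$(Wv)^p_t=\sqrt{h_1\cdots h_d}\;(\phi^p*\phi^p*\tilde v)_{ht},\qquad0\le t_i<P_i/h_i .$$
The length of the arcs excludes aliasing under this subsampling. By Parseval's identity, $W^*W=I$. Both $W$ and $W^*$ can be applied by fast Fourier transforms in $O(N\log(eN))$ operations.

**2°. The channels of a class share the rank.** Let
$$D'=\{t:\ 2r_i\le h_it_i<b_i-2r_i\text{ for all }i\}.$$
Fix a class. For $v\in\mathbb C^D$, let $z(v)$ be the restriction of $W(v|_B)$ to the channels of this class and to $t\in D'$. It has at most $2^dN$ entries, and $z(\xi)$ is admissible. We use the layouts on $D'$, with $q=2$ and $\alpha=1$.

Let $v\in\mathscr X_s$ with $\|v\|_2\le2\Gamma$. By (10), the entry of $H_\nu z(v)$ in row $(p,j)$ and column $(p',k)$ is a row weight times a column weight times
$$(\phi^p*\phi^{p'}*\tilde v)_{h(j+k)}=\sum_{u,u'}\phi^p_u\,\phi^{p'}_{u'}\,\tilde v_{(hj-u)+(hk-u')} .$$
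This is true for $p\ne p'$ as well, since both quantities then vanish. By Proposition 2.1, the product of the weights, including $\sqrt{h_1\cdots h_d}$, is at most $C\sqrt N$.

Restrict the sum to $|u_i|,|u_i'|\le r_i$. All arguments of $\tilde v$ then lie in $B$. The resulting matrix factors through a matrix of the form (3), so it has rank at most $s$. By (11), it differs from $H_\nu z(v)$ by at most $C\Gamma N^{3/2}e^{-c\sqrt\Lambda}$ in Frobenius norm. This is at most $1$ when $C_1$ is large.

Since $0\in\mathscr X_s$, only signals $v$ of norm at most $2\Gamma$ matter for $\operatorname{dist}(x,\mathscr X_s)$. Hence
$$\mathsf e_s(z(x))\le\omega\operatorname{dist}(x,\mathscr X_s)+1.\tag{12}$$

**3°. Reconstruction.** Apply (8) to $z(y)$ in each class, with $2^dN$ in place of $N$. Leave the coefficients of $W(y|_B)$ with $t\notin D'$ unchanged. Then apply $W^*$ and restrict to $B^\circ$.

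By Theorem 3.1, (12) and a union bound, the error in the denoised coefficients satisfies (2). Applying $W^*$ does not increase it.

The error in the unchanged coefficients is a subvector of $W(\xi|_B)$. For $t\notin D'$, there is a coordinate $i$ in which the cyclic distance from $ht$ to $B^\circ$ exceeds $r_i$. By (11), the corresponding submatrix of $W^*$ has norm at most $CN^{3/2}e^{-c\sqrt\Lambda}\le N^{-1/2}$. These coefficients thus contribute at most $\|\xi\|_2/\sqrt N$, which is at most $1+\sqrt{\log(2/\delta)}$ with probability $1-\delta/2$.

Finally, $|D'|\le\prod_i(2b_i/h_i)$, which gives the stated cost. ∎

### 4.4 Proof of Theorem 1.3

Consider one side $[0,n)$ of $D$. Let $\varrho$ be the power of two in $(n^{\varepsilon/3},2n^{\varepsilon/3}]$. For $k=0,1,\dots$, put
$$h^{(k)}=\varrho^k,\qquad b^{(k)}=\min\{n,\ 6\Lambda\varrho^{k+1}\},$$
stopping at the first $k$ with $b^{(k)}=n$. Take the intervals $[0,b^{(k)})$ and their mirror images, each with the parameter $h^{(k)}$. There are $O(1/\varepsilon)$ of them. Each satisfies $b>6r$ and $b/h\le12\Lambda n^{\varepsilon/3}$.

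Their cores cover $[0,n)$. Indeed, for $k=0$ the core is the whole interval. For an intermediate $k$, it contains $[3\Lambda\varrho^k,3\Lambda\varrho^{k+1})$. For the last $k$, if it is positive, the core is $[3\Lambda\varrho^k,n-3\Lambda\varrho^k)$.

Taking products gives $O_{d,\varepsilon}(1)$ boxes whose cores cover $D$. Apply Proposition 3.1 to each box, and assign each point of $D$ to one core containing it. A union bound gives (2). The cost is
$$O_{d,\varepsilon}\big(N^{1+2\varepsilon/3}\Lambda^{2d}\log(eN)\big)=O_{d,\varepsilon}\big(N^{1+\varepsilon}\log^{4d}\Gamma\big).\qquad∎$$

### 4.5 Proof of Proposition 3.2

**(a)** Work in the orthonormal Fourier basis of $\mathbb C^D$, where all $s$-sparse vectors belong to $\mathscr X_s$. Form $s$ disjoint groups of $m=\lfloor N/s\rfloor$ coordinates. Fix $\gamma\in(0,1)$. Independently in each group, give one uniformly chosen coordinate the value $a=\sqrt{\gamma\log m}$.

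Call a group *good* if the estimation error on it has norm less than $\gamma a$. On a good group, the estimate has norm at most $2a$, and its modulus at the chosen coordinate exceeds $(1-\gamma)a$. That coordinate is then among the $k=\lceil4/(1-\gamma)^2\rceil$ coordinates of the group where the estimate is largest in modulus.

The posterior probability of a coordinate increases with the real part of its observation. So the probability that a group is good is at most the probability $\pi_m$ that the chosen coordinate has one of the $k$ largest observed real parts. The $k$th largest of $m-1$ independent $\mathcal N(0,1/2)$ variables is $(1+o_P(1))\sqrt{\log m}$, so $\pi_m\to0$.

By Markov's inequality, with probability at least $1-\sqrt{\pi_m}$ there are at most $s\sqrt{\pi_m}$ good groups. The squared error is then at least $(1-\sqrt{\pi_m})\gamma^3s\log m$. Let $m\to\infty$, and then $\gamma\to1$.

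**(b)** Put a Gaussian prior with covariance $vI$ on the subspace. The posterior is Gaussian with covariance $\frac v{1+v}I$, and a ball of given radius has the largest posterior mass when centered at the posterior mean. Letting $v\to\infty$ shows that $N\,\mathsf{Risk}^\star_\delta$ is at least the $(1-\delta)$-quantile of a sum of $p$ independent standard exponential variables. This quantile is at least $\log\delta^{-1}$. It is also at least the median, which exceeds $p-1/3$ [14]. ∎

### 4.6 Proof of Theorem 1.2

**(i)** For the upper bound, apply Theorem 3.1 with $q=2$ and $\alpha=1$. Then $\omega^2=(46/3)^d$, $(1-\rho)^{-1}\le2\omega^2$, $\beta=2^{d+2}$, $\kappa=2^{16d}$ and $\lambda_0^2=4^{d+2}\kappa$. All these quantities are at most exponential in $d$.

For the lower bound, apply Proposition 3.2(b) to the span of $s$ Fourier basis vectors. When $N/s$ exceeds a large absolute constant, also apply Proposition 3.2(a) with $\delta=1/2$, noting that the risk is nonincreasing in $\delta$.

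**(ii)** Combine Theorem 1.1, for arbitrarily small $\varepsilon$, with Proposition 3.2(a).

**(iii)** Let $x$ be a polynomial in $d$ variables of total degree at most $2k+1$. By Taylor's formula, its translates lie in the span of its partial derivatives of all orders. There are $\binom{k+d}d$ derivatives of order at most $k$, and all the others are polynomials of degree at most $k$. Hence $x\in\mathscr X_s$ with $s=2\binom{k+d}d$.

Such a polynomial is determined by its values on $D=[0,2k+2)^d$. So $\mathscr X_s$ contains a linear space of dimension $p=\binom{2k+1+d}d$. As $k\to\infty$,
$$p/s\to2^{d-1},\qquad N/s\to2^{d-1}d!\,.$$
The claim follows from Proposition 3.2(b) and the inequality $e\,2^{d-1}d!\le(ed)^d$. ∎

## Appendix A. Trigonometric kernels and the spectrum of the noise

We prove Proposition 2.2. Bounding a random Toeplitz or Hankel matrix by its symbol is standard, see [11], but here it would put the aspect ratio $\kappa$ in front of $\log(N/s)$. We therefore smooth the squared symbol first.

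Consider one diagonal block $M=m^{-1/2}(\xi_{j+k})_{j\in R,k\in S}$, where $m=|R|$ and $|R+S|\le\kappa m$. Integrals and convolutions below refer to the uniform probability measure on the $d$-dimensional torus.

**1°. A kernel of de la Vallée Poussin type.** Let $R$ have sides $m_i$, and let $B$ be a box with sides $\lceil\alpha m_i\rceil$. Then $|R+B|\le(1+\alpha)^dm$ and $|B|\ge\alpha^dm$. Put
$$V(\theta)=\frac1{|B|}\sum_{t\in R+B}e^{i\theta\cdot t}\sum_{t'\in B}e^{-i\theta\cdot t'} .$$
The Fourier coefficients of $V$ lie in $[0,1]$, equal $1$ on $R$, and sum to $|R+B|$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\int|V|^2\le(1+\alpha)^dm,\qquad\int|V|\le L:=(1+1/\alpha)^{d/2}.$$
Let $\mathcal K=\min\{m,\ L|V|/\alpha\}$. With the convention $0/0=0$,
$$\int\mathcal K\le\frac{L^2}\alpha,\qquad\int\frac{|V|^2}{\mathcal K}\le\int\Big(\frac{|V|^2}m+\frac{\alpha|V|}L\Big)\le\mu:=(1+\alpha)^{d+1}.$$
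For $f\in\mathbb C^R$, let $F(\theta)=\sum_jf_je^{i\theta\cdot j}$. Since $F=F*V$, Cauchy–Schwarz gives $|F|^2\le\mu\,(|F|^2*\mathcal K)$.

**2°. The smoothed symbol.** Let $\zeta(\theta)=\sum_{t\in R+S}\xi_te^{-i\theta\cdot t}$. The entries of $\sqrt m\,f^{\mathsf T}M$ are among the Fourier coefficients of $F\zeta$. Hence
$$\|f^{\mathsf T}M\|_2^2\le\frac1m\int|F|^2|\zeta|^2\le\int|F|^2Q,\qquad Q(\theta):=\frac\mu m\int\mathcal K(\theta'-\theta)|\zeta(\theta')|^2d\theta'.\tag{13}$$

For fixed $\theta$, $Q(\theta)$ is a nonnegative Hermitian form in $\xi$. Its norm is at most $\mu$, because $\mathcal K\le m$. Its trace is $\frac\mu m|R+S|\int\mathcal K\le\mu\kappa L^2/\alpha$. Both bounds persist when $\xi$ is written as a contraction of white noise.

Thus $Q(\theta)$ is distributed as $\sum_i\mu_iE_i$, where the $E_i$ are independent standard exponential variables, $0\le\mu_i\le\mu$ and $\sum_i\mu_i\le\mu\kappa L^2/\alpha$. Since $\beta=(1+\alpha)\mu$,
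$$\mathbb Ee^{Q(\theta)/\beta}=\prod_i\Big(1-\frac{\mu_i}\beta\Big)^{-1}\le\exp\Big(\frac{1+\alpha}{\alpha\beta}\sum_i\mu_i\Big)\le e^{\lambda_0^2/\beta}.$$

**3°. From the symbol to the singular values.** Let $f_1,\dots,f_m$ be the conjugates of an orthonormal basis of left singular vectors of $M$. The corresponding polynomials satisfy $\int|F_i|^2=1$ and $\sum_i|F_i|^2\equiv m$. By (13) and Jensen's inequality, as in Berezin's trace inequality,
$$\mathbb E\sum_ie^{\varsigma_i(M)^2/\beta}\le\mathbb E\sum_i\int|F_i|^2e^{Q/\beta}\le m\,e^{\lambda_0^2/\beta}.$$
Finally, $(\varsigma-\lambda)_+^2\le(\varsigma^2-\lambda^2)_+\le\beta e^{(\varsigma^2-\lambda^2)/\beta}$. Summing over the diagonal blocks, whose row counts add up to at most $|D|$, proves the proposition. ∎
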